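# The error of edge removal in Bayesian networks: a proof from one identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kjærulff (1993) proved that the Kullback-Leibler error of removing an edge from a junction tree can be computed in one clique, adds up over a series of removals, and does not grow with distance from a modified clique. We derive all three statements from the chain rule for the divergence. The point is to read the operations backwards: a removal and an absorption are each undone by one step of proportional fitting. The proof needs no reconstruction of the junction tree, no entropy formula for decomposable models, and no positivity assumption.

**Key words.** Bayesian network, junction tree, edge removal, Kullback-Leibler divergence, proportional fitting, chain graph.

## 1 Introduction

Inference in a Bayesian network becomes cheaper when a large clique of its junction tree is split. Kjærulff (1993, 1994) proposed doing this by removing an edge that belongs to only one clique. The main result of the 1993 report, announced in its abstract and stated as its Theorems 11–13, is that the resulting error is local, additive, and attenuating.

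The report gives a separate calculation for each property. Additivity rests on rebuilding the junction tree after each removal, which involves three cases. Attenuation rests on a lemma that collapses a state space one block at a time.

Locality and additivity also follow from work on model selection. Malvestuto (1991) expresses the divergence through the entropies of cliques and separators, and Deshpande, Garofalakis & Jordan (2001) determine, in four cases, how one edge changes these sets. Srebro (2001) avoids the cases by Möbius inversion over all complete sets. These routes begin with a formula for the whole model, and they leave attenuation to a further argument.

The usual further argument is the chain rule for the divergence. We observe that this rule already gives the other two properties. It describes what happens when a distribution is rescaled to fit one marginal of another, and each property comes from one such rescaling:

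| Property | Distribution rescaled | Marginal fitted | Outcome |
|---|---|---|---|
| Locality | the approximation | the clique that was split | the original distribution |
| Additivity | the $i$th approximation | the last clique split | the $(i-1)$th approximation |
| Attenuation | an updated clique table | its incoming separator | the original table |

The ingredients are classical. Proportional fitting goes back to Deming & Stephan (1940), and the chain rule in this form is the one-marginal case of the Pythagorean identity of Csiszár (1975). Teh & Welling (2003) treat fitting and junction tree propagation in a common framework. That removals preserve the surviving marginals is Kjærulff's observation. Our contribution is the reduction of his three theorems to one identity, and we prove every fact that this reduction uses.

Section 2 fixes notation and proves the two classical facts needed. Section 3 describes one removal, and Section 4 proves the main result. Section 5 is independent of the rest. It treats the report's Theorem 7 on independence graphs, whose last clause turns out to be false.

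## 2 Terminology

Let $V$ be a finite set of variables with finite state spaces. The marginal of a function $f$ on a set $A$ is written $f_A$. A quotient with denominator zero is taken to be zero.

### 2.1 Graphs and junction trees

An undirected graph is *triangulated* if every cycle of length at least four has a chord. Its *cliques* are its maximal complete sets.

A *junction tree* is a tree whose nodes, called *universes*, are sets covering $V$, such that the intersection of two universes lies in every universe on the path between them. Each link has a *separator*, the possibly empty intersection of its ends. We speak of a junction tree *of* a triangulated graph $\mathcal G$ when the universes are the cliques of $\mathcal G$.

Attach a probability function $t_C$, called a *table*, to each universe $C$. The tables are *consistent* if neighbouring tables have the same marginal $t_S$ on their separator $S$. Their *joint function* is then

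$$\prod_C t_C\Big/\prod_S t_S, \tag{1}$$

with one factor $t_S$ for each link. A junction tree *carries* $p$ if $p$ has this form. The following facts are standard (Jensen, Lauritzen & Olesen 1990, Lauritzen 1996).

**Lemma 1** *For any junction tree:*

*(a) The joint function of consistent tables has these tables as marginals. In particular, it is a probability function.*

*(b) The tree carries every probability function $p$ that is a product of non-negative functions, each depending on a single universe.*

**Proof:** We use induction on the number of universes, the case of one being trivial. Let $L$ be a leaf, $S$ its separator, and $W$ the union of the other universes, so that $L\cap W=S$.

(a) To find the marginal on $C$, choose $L\ne C$. The sum of $t_L/t_S$ over $L\setminus S$ is $1$, except where $t_S=0$, and there the table of the neighbour of $L$ vanishes too. Summing (1) over $L\setminus S$ thus gives the joint function of the tree without $L$.

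(b) Write $p=fg$, where $f$ collects the factors for $L$ and $g$, a function on $W$, collects the rest. Then $p_W=f_Sg$, $p_L=fg_S$ and $p_S=f_Sg_S$, so $p=p_Wp_L/p_S$. Since $S$ lies in the neighbour of $L$, the tree without $L$ carries $p_W=f_Sg$ by induction, and by (a) its tables are marginals of $p$. □

### 2.2 Divergence and fitting

For probability functions $f$ and $g$ on the same space, write $f\ll g$ if $f>0$ implies $g>0$. In that case put

$$D(f,g)=\sum_{f>0} f\log\frac fg,$$

and otherwise put $D(f,g)=\infty$. Since $\log x\ge 1-1/x$, we have $D(f,g)\ge0$.

Let $f\ll g$, and let $A$ be a subset of the variables. *Fitting $g$ to $f$ on $A$* produces

$$g^*=g\,f_A/g_A .$$

This function has marginal $f_A$, so it is a probability function.

**Lemma 2 (Chain rule)** *With this notation,*

$$D(f,g)=D(f_A,g_A)+D(f,g^*). \tag{2}$$

**Proof:** Where $f>0$, we have $f/g=(f_A/g_A)(f/g^*)$, with all terms positive. Take logarithms and average with respect to $f$. □

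## 3 Undoing a removal

Let $p$ be carried by a junction tree of a triangulated graph $\mathcal G$. Suppose that the edge $\{\alpha,\beta\}$ lies in exactly one clique $C$. Put $\gamma=C\setminus\{\alpha,\beta\}$, and let $\mathcal G'$ be $\mathcal G$ without this edge. *Removing the edge* turns $p$ into the function $q$ obtained from (1) by replacing the table $p_C$ with

$$t=p_{C\setminus\{\alpha\}}\;p_{C\setminus\{\beta\}}\big/p_\gamma .$$

By definition, $D(p_C,t)$ is the conditional mutual information $I_p(\alpha,\beta\mid\gamma)$.

**Lemma 3** *The function $q$ is a probability function with $q_C=t$. Moreover:*

*(a) $q_A=p_A$ for every complete set $A$ of $\mathcal G'$.*

*(b) $p\ll q$, and fitting $q$ to $p$ on $C$ produces $p$.*

*(c) Every junction tree of $\mathcal G'$ carries $q$.*

**Proof:** Summing $t$ over $\alpha$ gives $p_{C\setminus\{\alpha\}}$, and likewise for $\beta$. No separator contains both $\alpha$ and $\beta$, so the tables remain consistent, with unchanged separator marginals. By Lemma 1(a), they are the marginals of $q$. This also proves (a), since a complete set of $\mathcal G'$ lies in $C\setminus\{\alpha\}$, in $C\setminus\{\beta\}$, or in a universe other than $C$.

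Next, $p=p_CR$ and $q=tR$ with the same remaining factor $R$. Since $p_C\ll t$, we get $p=q\,p_C/t$, which is (b).

Finally, every factor of $t$ and of $R$ depends on a complete set of $\mathcal G'$, so Lemma 1(b) gives (c). □

The direction in (b) matters. If $\alpha$ and $\beta$ are two copies of one fair coin and $\gamma=\emptyset$, then $q$ is uniform on four states, whereas every rescaling of $p$ vanishes on two of them.

## 4 Locality, additivity, and attenuation of error

Theorems 1–3 below are Theorems 11–13 of Kjærulff (1993). They also cover distributions with different supports, for which the report leaves the divergence undefined.

### 4.1 One clique determines the error

**Theorem 1** *In the setting of Section 3,*

$$D(p,q)=D(p_C,q_C)=I_p(\alpha,\beta\mid\gamma),$$

*and $\gamma$ is the unique minimal set separating $\alpha$ from $\beta$ in $\mathcal G'$.*

**Proof:** Fit $q$ to $p$ on $C$. The outcome is $p$, so the last term of (2) vanishes.

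By the uniqueness of $C$, the common neighbours of $\alpha$ and $\beta$ are exactly the vertices of $\gamma$. Every separating set must therefore contain $\gamma$. If some path from $\alpha$ to $\beta$ in $\mathcal G'$ avoided $\gamma$, a shortest such path would be chordless and have at least three edges. Adding $\{\alpha,\beta\}$ would give a chordless cycle of length at least four in $\mathcal G$. □

### 4.2 Successive errors add up

**Theorem 2** *Let $\mathcal G_0,\dots,\mathcal G_k$ be triangulated graphs, each with any junction tree. Suppose that $\mathcal G_i$ arises from $\mathcal G_{i-1}$ by deleting an edge $\{\alpha_i,\beta_i\}$ that lies in exactly one clique $C_i$ of $\mathcal G_{i-1}$. Let the first tree carry $p_0$, and let $p_i$ result from $p_{i-1}$ by removing the $i$th edge. Then*

$$D(p_0,p_k)=\sum_{i=1}^k D(p_{i-1},p_i).$$

**Proof:** By Lemma 3(c), the $i$th tree carries $p_i$, so the sequence is well defined. By Lemma 3(b), $p_0\ll p_1\ll\dots\ll p_k$.

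The set $C_i$ is complete in $\mathcal G_0,\dots,\mathcal G_{i-1}$, so $p_0$ and $p_{i-1}$ have the same marginal on it, by Lemma 3(a). Fitting $p_i$ to $p_0$ on $C_i$ therefore produces $p_{i-1}$. By (2) and Theorem 1,

$$D(p_0,p_i)=D(p_{i-1},p_i)+D(p_0,p_{i-1}).$$

Now sum over $i$. □

### 4.3 The error does not grow along a path

Let a junction tree carry $p$, and replace the table of a universe $C_0$. In belief updating, each other universe $U$ absorbs from its neighbour in the direction of $C_0$. If $S$ is their separator and $q_S$ is the marginal of that neighbour's new table, then $U$ receives the table

$$q_U=p_U\,q_S/p_S. \tag{3}$$

As in the report, we assume that the new tables are consistent probability functions. This is automatic when $q_{C_0}\ll p_{C_0}$.

**Theorem 3** *Along every path $\langle C_0,\dots,C_k\rangle$ of the tree,*

$$D(p_{C_0},q_{C_0})\ge D(p_{C_1},q_{C_1})\ge\dots\ge D(p_{C_k},q_{C_k}).$$

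**Proof:** Consider one step, with separator $S=C_{j-1}\cap C_j$. We may assume that $p_{C_{j-1}}\ll q_{C_{j-1}}$, since otherwise the divergence on $C_{j-1}$ is infinite. Then $p_S\ll q_S$, and (3) gives $p_{C_j}=q_{C_j}p_S/q_S$. Thus $p_{C_j}\ll q_{C_j}$, and fitting $q_{C_j}$ to $p_{C_j}$ on $S$ produces $p_{C_j}$. Applying (2) with $A=S$, first on $C_j$ and then on $C_{j-1}$, we obtain

$$D(p_{C_j},q_{C_j})=D(p_S,q_S)\le D(p_{C_{j-1}},q_{C_{j-1}}).\qquad\square$$

## 5 Combining independence graphs

The proof of the main result is complete. Theorem 7 of the report concerns a different matter, namely how to assemble an independence graph for the approximate model. Its proof there compares marginal graphs obtained by eliminating vertices. We argue directly, using factorization over chain components as in Frydenberg (1990) and Lauritzen (1996).

### 5.1 The union is an independence graph

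The *components* of a *chain graph* are the connected components of its undirected part. They can be ordered so that every arrow points to a later component. The *boundary* $\mathrm{bd}(J)$ consists of the parents and neighbours of $J$ outside $J$. A set with empty boundary is *ancestral*, and $\mathrm{An}(J)$ is the smallest ancestral set containing $J$. The *moral graph* is formed by completing the parent set $\mathrm{pa}(K)$ of each component $K$ and dropping directions.

For disjoint $X,Y,Z$, a chain graph *represents* $X\perp\!\!\!\perp Y\mid Z$ if $Z$ separates $X$ from $Y$ in the moral graph of the subgraph induced by $\mathrm{An}(X\cup Y\cup Z)$. It is an *independence graph* of $p$ if every represented statement holds under $p$. It is *perfect* if the converse holds as well.

The report uses conditional independence graphs without a formal definition. We call a chain graph on $B\supseteq S$ a *conditional independence graph* of $p_{B\mid S}$ if:

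1. every edge meeting $S$ is an arrow from $S$ to $B\setminus S$, which is the normal form assumed in the report; and
2. every represented statement $X\perp\!\!\!\perp Y\mid Z$ with $S\subseteq Y\cup Z$ holds under $p$.

**Theorem 4** *Let $V=A\cup B$ and $S=A\cap B$, and suppose that $A\setminus S\perp\!\!\!\perp B\setminus S\mid S$ under $p$. Let $\mathcal F$ be an independence graph of $p_A$, and $\mathcal H$ a conditional independence graph of $p_{B\mid S}$. Then $\mathcal F\cup\mathcal H$ is a chain graph and an independence graph of $p$.*

**Proof:** List the components of $\mathcal F$, followed by those of $\mathcal H$ outside $S$. These are the components of the union, with unchanged parents, so the union is a chain graph.

Suppose that it represents $X\perp\!\!\!\perp Y\mid Z$, and let $\mathcal M$ be the moral graph on $W=\mathrm{An}(X\cup Y\cup Z)$. By assigning each connected component of $\mathcal M-Z$ to $X$ or $Y$, we may assume that $X,Y,Z$ partition $W$. Say that a function *splits* if it is a product of non-negative functions of $X\cup Z$ and of $Y\cup Z$. It suffices to show that $p_W$ splits.

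Let $K$ be a component in $W\setminus A$, and let $P$ consist of $S$ and the earlier components in $W\setminus A$. In $\mathcal H$, the set $K\cup P$ is ancestral and contains no child of $K$. Hence

$$J\perp\!\!\!\perp (K\cup P)\setminus(J\cup\mathrm{bd}(J))\mid\mathrm{bd}(J)\qquad\text{for all }J\subseteq K. \tag{4}$$

Taking $J=K$ and using the independence across $S$, we find that the conditional distribution of $K$ given $A\cup P$ depends only on $\mathrm{pa}(K)$. Therefore

$$p_W=p_{W\cap A}\prod_{K\subseteq W\setminus A}p(K\mid\mathrm{pa}(K)).$$

The first factor splits, because $W\cap A$ is ancestral in $\mathcal F$ and its moral graph is contained in $\mathcal M$. For each $K$, the set $\mathrm{pa}(K)$ is complete in $\mathcal M$, so it misses $X$ or $Y$, say $X$. Put $J=K\cap X$. Then $\mathrm{bd}(J)\subseteq Z$, and (4) gives

$$p(K\mid\mathrm{pa}(K))=p(J\mid\mathrm{bd}(J))\;p(K\setminus J\mid\mathrm{pa}(K)),$$

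which splits. □

### 5.2 The union need not be perfect

The report also asserts that the union is perfect when both parts are. This fails for the familiar reason that dependence is not transitive (see Sadeghi 2017).

Let the single variable $s$ be uniform on $\{0,1\}^2$. Let $a$ and $b$ be its first and second coordinates, each flipped independently with probability $1/4$. Then $a\perp\!\!\!\perp b\mid s$. The graphs $a\to s$ and $s\to b$ are perfect, since each joins two dependent variables. But $a$ and $b$ are independent, and the union $a\to s\to b$ does not represent this.

## 6 Concluding remarks

Beyond the basic properties of junction trees, the error analysis of edge removal needs only identity (2). Locality is the case where its last term vanishes. Additivity is the case where that term is the previous total error. Attenuation uses that the term is zero on one side of a separator and non-negative on the other.

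Like the originals, Theorems 1 and 2 concern distributions before evidence is entered. Bounds given evidence, for a different deletion scheme, are studied by Choi, Chan & Darwiche (2005).
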